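# The scope of affine reflection in kernel density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract** On a half-line or an interval, the boundary bias of a kernel density estimator can be removed to any order by adding to the sample finitely many weighted affine images of itself. We determine the domains in $\mathbb R^d$ on which this is possible. For every convex polyhedron we give explicit maps and constant weights under which the mean of the estimator is the convolution of the kernel with a smooth extension of the density. Conversely, let the domain be connected and the kernel be even, nonnegative and compactly supported. If the weights are continuous at the boundary, asymptotic unbiasedness alone forces the domain to be a convex polyhedron. If they are only bounded, the possible domains are exactly the finite unions of convex polyhedra. We also count the images needed for a $C^s$ extension with constant weights. A convex $N$-gon requires exactly $1+N(s+1)(s+2)$. A pointed polyhedral cone requires $s^{d+o(1)}$, and $O(s^d)$ suffice if and only if the cone can be defined, in suitable linear coordinates, with algebraic coefficients.

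**Keywords** Nonparametric density estimation · Hestenes' extension · Method of images · Convex polyhedra

## 1 Introduction

Let $X_1,\dots,X_n$ be an independent sample from a density $f$ on a known closed set $D\subset\mathbb R^d$. Let $K$ be a kernel, $h>0$ a bandwidth and $K_h(x)=h^{-d}K(x/h)$. The Rosenblatt–Parzen estimator $n^{-1}\sum_lK_h(x-X_l)$ is in general inconsistent on $\partial D$. Schuster (1985) corrected it on an interval by adding mirror images of the observations, and Gijbels and Mielniczuk (1990) did the same on a square with nine copies of the sample. Mirror images leave a bias of order $h$, however smooth $f$ is.

Mynbaev and Martins-Filho (2019) removed this limitation in dimension one. On $[0,\infty)$ they add the points $-X_l/w_j$, $j=1,\dots,s+1$, with weights taken from the extension formula of Hestenes (1941). Their estimator has three useful features: (1) it is an ordinary weighted kernel estimator; (2) the augmented sample is formed once, before the kernel, the bandwidth and the estimation point are chosen; (3) its mean is the convolution of $K_h$ with a $C^s$ extension of $f$.

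We ask on which domains such an estimator exists. By an *image estimator* we mean

$$\hat f(x)=\frac1n\sum_{l=1}^n\sum_{j=0}^{J-1}c_j(X_l)\,K_h(x-A_jX_l),\qquad x\in D.\tag{1}$$

Here the $A_j$ are distinct invertible affine maps, the $c_j$ are bounded measurable functions on $D$, $A_0$ is the identity and $c_0=1$. The maps and weights do not depend on $x$, $h$, $n$ or $f$. We write $L_j$ for the linear part of $A_j$ and put $\det A_j=\det L_j$. A change of variables gives

$$E\hat f=K_h*g,\qquad g=\sum_j|\det A_j|^{-1}\,(c_jf1_D)\circ A_j^{-1}.\tag{2}$$

The corresponding question for Green's functions and mirror reflections was settled by Keller (1953). Among bounded polygons, only rectangles and three special triangles qualify there. Iterating Hestenes' formula handles boxes and, locally, corners whose facets have linearly independent normals. It does not apply at the apex of a square pyramid. Other extension operators, such as that of Stein (1970) for Lipschitz domains and that of Epstein et al. (2022) for smooth domains, use nonlinear maps. Local polynomial estimators attain optimal rates on very general domains (Bertin et al. 2025; Bertin and Klutchnikoff 2026), but their equivalent kernel must be recomputed at each point near the boundary. Thus the rates below are not new. Our subject is whether (1) can deliver them, and with how many terms. We know of no earlier treatment of this question.

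We show that every convex polyhedron admits an image estimator of every order, with constant weights. The key observation is that the determinant and the adjugate of a matrix are affine functions along a rank-one perturbation. If each image is weighted by a power of its determinant, the conditions for a smooth fit across a facet become polynomial identities in one parameter. A product of finite differences then satisfies all of them at once.

Section 2 gives this construction. Section 3 proves the converse for connected domains, under conditions on the kernel and the weights. Section 4 counts the images, and Section 5 concludes. Proofs are in the Appendix.

## 2 Estimation on convex polyhedra

Let
$$D=\{x:\ell_i(x)\ge0,\ i=1,\dots,N\},\qquad \ell_i(x)=\langle a_i,x\rangle+b_i,$$
have nonempty interior and distinct facets $F_i=D\cap\{\ell_i=0\}$. It may be unbounded. We call it a cone if all $b_i=0$. We write $f\in C^s(D)$ if the derivatives of $f$ up to order $s$ exist in the interior and extend continuously to $D$.

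Fix an integer $s\ge0$ and nodes $\Lambda=\{0=t_0<t_1<\dots<t_{s+1}\}$. Define $\nu$ on $\Lambda$ by the Vandermonde system

$$\nu(0)=1,\qquad\sum_{t\in\Lambda}\nu(t)\,t^r=0,\quad r=0,\dots,s.\tag{3}$$

For $t_j=j$ the solution is $\nu(j)=(-1)^j\binom{s+1}{j}$. Next choose vectors $u_1,\dots,u_N$ as follows.

**Assumption 1** There is $\delta>0$ such that $\langle\sum_i\theta_ia_i,\sum_i\theta_iu_i\rangle\ge\delta$ for every probability vector $\theta$ supported on a set of facets with a common point.

The choice $u_i=a_i$ always works. Indeed, if $p$ is the common point and $x$ is interior to $D$, then $\langle\sum\theta_ia_i,x-p\rangle=\sum\theta_i\ell_i(x)>0$. Hence $\sum\theta_ia_i\ne0$, and compactness gives $\delta$. For a cone one may also take all $u_i$ equal to one interior point of $D$.

For $\lambda\in\Lambda^N$ let $F_\lambda=\{x\in D:\lambda_i\ell_i(x)=0\text{ for all }i\}$. Call $\lambda$ *admissible* if this face is nonempty. For admissible $\lambda$ put

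$$A_\lambda x=x-\tau\sum_{i=1}^N\lambda_i\ell_i(x)\,u_i,\qquad c_\lambda=(\det A_\lambda)^{s+1}\prod_{i=1}^N\nu(\lambda_i).\tag{4}$$

We take $\tau>1/(t_1\delta)$ such that all $\det A_\lambda\neq0$. Each determinant is a polynomial in $\tau$ with constant term one, so the second requirement excludes only finitely many values. The estimator is

$$\hat f_s(x)=\frac1n\sum_{l=1}^n\ \sum_{\lambda\text{ admissible}}c_\lambda K_h(x-A_\lambda X_l).\tag{5}$$

It has the form (1) once equal maps are merged. Let $g$ be the corresponding function (2).

**Theorem 1** *Let $D$ be a convex polyhedron with nonempty interior, and let Assumption 1 hold.*

(1) *$A_\lambda$ fixes $F_\lambda$ pointwise and maps $D\setminus F_\lambda$ outside $D$.*

(2) *There is $\rho>0$ such that, for every $f\in C^s(D)$, the function $g$ agrees almost everywhere on $U=\{x:\operatorname{dist}(x,D)<\rho\}$ with a $C^s$ function that equals $f$ on $D$. For a cone, $U=\mathbb R^d$.*

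(3) *If the derivatives of order $s$ of $f$ are Hölder with exponent $\beta\in(0,1]$ and constant $H$, those of $g$ are Hölder on $U$ with exponent $\beta$ and constant $CH$, where $C$ does not depend on $f$.*

From now on $g$ denotes this smooth version.

**Assumption 2** $K$ is bounded, supported in the unit ball, and $\int K=1$.

**Theorem 2** *In the setting of Theorem 1, let Assumption 2 hold, let $f\in C^s(D)$ be bounded and let $h<\rho$. Let $\alpha$ be a multi-index with $m=|\alpha|\le s$, and suppose $K\in C^m$ if $m\geq1$.*

(1) *For all $x\in D$,*
$$E\partial^\alpha\hat f_s(x)-\partial^\alpha f(x)=\int K(t)\,[\partial^\alpha g(x-ht)-\partial^\alpha g(x)]\,dt.\tag{6}$$
*If the moments of $K$ of orders $1,\dots,s-m$ vanish and the derivatives of order $s$ of $f$ are $\beta$-Hölder, the bias is $O(h^{s-m+\beta})$ uniformly on $D$.*

(2) *The variance is $O(n^{-1}h^{-d-2m})$ uniformly on $D$. For fixed $x\in D$, with $T_x$ the tangent cone of $D$ at $x$, as $h\to0$,*
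$$nh^{d+2m}\,V\big(\partial^\alpha\hat f_s(x)\big)\to f(x)\int_{T_x}\Big[\sum_{\lambda:\,x\in F_\lambda}c_\lambda\,(\partial^\alpha K)(-L_\lambda t)\Big]^2dt.$$

*Remark 1* Let $D=[0,\infty)$ and $a_1=u_1=1$. The maps other than the identity are $x\mapsto-x/w_j$ with $w_j=1/(\tau t_j-1)$. The numbers $k_j=w_jc_{t_j}$ satisfy $k_j(-w_j)^r=-\nu(t_j)(1-\tau t_j)^{s-r}$. By (3), $\sum_{j\ge1}k_j(-w_j)^r=1$ for $r=0,\dots,s$. This is Hestenes' system, so (5) is the estimator of Mynbaev and Martins-Filho (2019).

*Remark 2* Take $s=0$, $t_1=1$ and $u_i=a_i$. Then $c_\lambda=\det(\tau G_\lambda-I)$, where $G_\lambda$ is the Gram matrix of $\{a_i:\lambda_i=1\}$. If facets with a common point always have independent normals, all weights are positive for large $\tau$. Thus every convex polygon and every simplex has an analog of Schuster's estimator that is nonnegative when $K$ is. For a polygon with unit normals, an edge has weight $\tau-1$ and a vertex of angle $\omega$ has weight $(\tau-1)^2-\tau^2\cos^2\omega$.

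## 3 Estimation on other domains

Call (1) *asymptotically unbiased* if $E\hat f(x)\to f(x)$ as $h\to0$, for every $x\in D$ and every density $f$ on $D$ that is the restriction of a function in $C_c^\infty(\mathbb R^d)$. No rate or uniformity is required, and we assume no regularity of $\partial D$.

**Theorem 3** *Let $D$ be the closure of a nonempty connected open subset of $\mathbb R^d$. Let $K$ be even and nonnegative and satisfy Assumption 2.*

(1) *An asymptotically unbiased image estimator exists if and only if $D$ is a finite union of convex polyhedra.*

(2) *One whose weights are continuous at every point of $\partial D$ exists if and only if $D$ is a convex polyhedron.*

*Remark 3* A disc therefore admits no such estimator, and an L-shaped region admits one only with weights that are discontinuous at the boundary. In case (2), the weakest property implies the strongest. If the bias can be made to vanish in the limit, then by Theorem 2 it can be given any order, with constant weights and a kernel of that order.

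## 4 The number of images

For a convex polyhedron $D$, let $J_s(D)$ be the least $J$ for which an estimator (1) with constant weights has the following property. There is a neighborhood $U$ of $D$ such that, for every $f\in C_c^\infty(\mathbb R^d)$, the function $g$ in (2) agrees almost everywhere on $U$ with a $C^s$ function equal to $f$ on $D$. This is the property behind (6). The lower bounds below concern it, and not merely the order of the bias.

**Theorem 4** *For every bounded convex polygon with $N$ sides,*
$$J_s(D)=1+N(s+1)(s+2),$$
*and (5) attains this number.*

In particular, the nine copies used on the square cannot be reduced. For $d\geq3$ any number of facets may meet at a vertex, and the count then depends on arithmetic. Call a cone *algebraic* if, after an invertible linear change of variables, its facets have normals whose coordinates are algebraic numbers.

**Theorem 5** *Let $D\subset\mathbb R^d$ be a pointed polyhedral cone with nonempty interior and $N$ facets.*

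(1) *$(s+2)^d\le J_s(D)\le(s+2)^N$.*

(2) *As $s\to\infty$, $J_s(D)=s^{d+o(1)}$. Moreover, $J_s(D)=O(s^d)$ if and only if $D$ is algebraic.*

(3) *If the coordinates of $a_1,\dots,a_N$ are integers of modulus at most $R$, then $J_s(D)\le(2(s+1)NR+1)^d$. If they are algebraically independent, as they are for almost all choices, then $J_s(D)\ge2^{(1-2/d)N}$ for every $s$.*

*Remark 4* In $\mathbb R^3$ the cone with normals $(1,i,i^2)$, $i\le N$, needs a number of images polynomial in $N$. Almost every small perturbation of it needs at least $2^{N/3}$, even for a continuous extension.

*Remark 5* The nodes used for part (2) follow the pseudo-grids of Elekes and Erdős (1994), and the necessity in that part rests on a theorem of Laczkovich and Ruzsa (1997). Products of finite differences, as in (4), are the standard switching components of discrete tomography. The lower bound in part (3) is related to the bound $2^{cN/\log N}$ of Matoušek et al. (2008) for planar switching components in $N$ suitable directions. We give a direct proof of what we need.

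## 5 Summary and conclusions

Within the setting of Theorem 3, and with weights continuous at the boundary, correction by affine images works precisely on convex polyhedra. There it is given by the single formula (4), which uses the fewest possible images for a smooth extension on bounded polygons. We have not studied finite-sample performance or the choice of $\tau$ and $\Lambda$, which affects the variance constant on the boundary. We also do not know whether positive weights are possible for $s=0$ at a vertex lying on more than $d$ facets.

## Appendix: Proofs

*Proof of Theorem 1* (1) Clearly $A_\lambda$ fixes $F_\lambda$. For $x\in D\setminus F_\lambda$ put $\sigma=\sum_i\lambda_i\ell_i(x)>0$ and $\theta_i=\lambda_i\ell_i(x)/\sigma$. If $\theta_i>0$, then $\lambda_i\ge t_1$, so $\ell_i(x)\le\sigma/t_1$. Since $\lambda$ is admissible, Assumption 1 gives
$$\sum_i\theta_i\ell_i(A_\lambda x)=\sum_i\theta_i\ell_i(x)-\tau\sigma\Big\langle\sum_i\theta_ia_i,\sum_i\theta_iu_i\Big\rangle\le\frac{\sigma}{t_1}-\tau\sigma\delta<0.$$
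Hence $A_\lambda x\notin D$.

(2) Let $Z$ be the union of the sets $A_\lambda F_i$ over the pairs with $\lambda$ admissible and $F_\lambda\cap F_i=\emptyset$. By part (1), $Z\cap D=\emptyset$. Disjoint polyhedra are at positive distance, so $\rho=\operatorname{dist}(Z,D)>0$. For a cone, $Z$ is empty and $\rho=\infty$.

Let $\mathcal H$ be the set of hyperplanes spanned by all the facets $A_\lambda F_i$. On each open cell $Q$ of this arrangement, $g$ is a fixed linear combination of the functions $f\circ A_\lambda^{-1}$ with $Q\subset A_\lambda D$. It therefore extends to some $g_Q\in C^s(\bar Q)$. By part (1), $g=f$ in the interior of $D$.

Let $z\in U$ lie on exactly one hyperplane of $\mathcal H$, and let $|\alpha|\le s$. The jump of $\partial^\alpha g$ at $z$ is a sum over the pairs $(\lambda,i)$ with $z\in A_\lambda F_i$. Group these pairs by $i$ and $(\lambda_k)_{k\ne i}$. Since $z\notin Z$, we have $F_\lambda\cap F_i\neq\emptyset$. Hence $\lambda$ stays admissible when $\lambda_i$ is replaced by any $t\in\Lambda$. The replacement does not change the map on $F_i$, so each group contains all $s+2$ values of $t$.

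Denote the maps of one group by $B_t$ and their determinants by $\Delta_t$. Let $w$ be the preimage of $u_i$ under the linear part of $B_0$. Then $B_ty=B_0(y-\tau t\,\ell_i(y)w)$. Writing $y=B_0^{-1}x$, we obtain

$$\Delta_t=\Delta_0(1-\tau t\langle a_i,w\rangle),\qquad B_t^{-1}x=y+\tau t\frac{\Delta_0}{\Delta_t}\ell_i(y)w,\qquad \ell_i(B_t^{-1}x)=\frac{\Delta_0}{\Delta_t}\ell_i(y).\tag{7}$$

Cross the hyperplane at $z$ toward the side $\{\Delta_0\,\ell_i\circ B_0^{-1}>0\}$. By the last identity, the indicator of $B_tD$ jumps by $\operatorname{sign}\Delta_t$. The coefficient of $(f1_D)\circ B_t^{-1}$ in $g$ is $\nu(t)\Delta_t^s\operatorname{sign}\Delta_t$ times a factor independent of $t$. So the group contributes a multiple of

$$\sum_{t\in\Lambda}\nu(t)\,\Delta_t^s\,\partial^\alpha(f\circ B_t^{-1})(z).\tag{8}$$

The point $B_t^{-1}z$ does not depend on $t$. By the chain rule, the derivative in (8) is therefore a fixed homogeneous polynomial of degree $|\alpha|$ in the entries of the linear part of $B_t^{-1}$. By (7), both $\Delta_t$ and $\Delta_tB_t^{-1}$ are affine in $t$. Thus $\nu(t)$ is multiplied by a polynomial in $t$ of degree at most $s$, and (8) vanishes by (3).

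By continuity, if two cells $Q,Q'$ share a wall, the derivatives of $g_Q$ and $g_{Q'}$ up to order $s$ agree on the part of the closed wall in $U$. Any two cells whose closures contain a point $z\in U$ are linked by a chain of cells in which consecutive members share a wall through $z$. Hence the functions $\partial^\alpha g_Q$ fit together into continuous functions $g_\alpha$ on $U$. Every segment in $U$ splits into at most $|\mathcal H|+1$ pieces, each in one closed cell. Integrating piece by piece shows that $g_0\in C^s(U)$ and $\partial^\alpha g_0=g_\alpha$.

(3) On each closed cell, the derivatives of order $s$ of $g$ are fixed linear combinations of those of $f$, composed with affine maps. The set $U$ is convex, so the same splitting of segments gives the Hölder bound. □

*Proof of Theorem 2* (1) For $h<\rho$, the convolution in (2) involves only values of $g$ in $U$. Differentiation and integration by parts give $E\partial^\alpha\hat f_s=K_h*\partial^\alpha g$ on $D$, which is (6). Expand $\partial^\alpha g$ about $x$ to order $s-m$. The nonconstant polynomial terms integrate to zero, and Theorem 1(3) bounds the remainder by $Ch^{s-m+\beta}$.

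(2) The second moment of the contribution of one observation is
$$h^{-2d-2m}\int_D\Big[\sum_\lambda c_\lambda(\partial^\alpha K)\Big(\frac{x-A_\lambda y}{h}\Big)\Big]^2f(y)\,dy.$$
The integrand is bounded and is supported on a set of measure $O(h^d)$, which gives the uniform bound.

Now fix $x$. If $x\notin F_\lambda$, then $x$ lies outside the closed set $A_\lambda D$, and that term vanishes for small $h$. In the remaining terms put $y=x+ht$, so that $(x-A_\lambda y)/h=-L_\lambda t$. Dominated convergence gives the stated limit. The squared mean is $O(1)$ by (6) and is negligible. □

*Proof of Theorem 3* We start with sufficiency. In part (2) it follows from (6) with $s=0$.

In part (1), write $D$ as a finite union of full-dimensional convex polyhedra $D_k$ with disjoint interiors. Split $\mathbb R^d\setminus D$ into Borel sets $R_k$ on which $\operatorname{dist}(\cdot,D)=\operatorname{dist}(\cdot,D_k)$. For each $k$ use the maps $A_\lambda$, $\lambda\ne0$, constructed for $D_k$, with weights $c_\lambda1\{y\in D_k,\ A_\lambda y\in R_k\}$. Then $g=f$ on $D$, and almost everywhere on $R_k$ it equals the extension from $D_k$. For $f\in C_c^\infty(\mathbb R^d)$, Theorem 1 and Taylor's formula give $|g-f|\le C\operatorname{dist}(\cdot,D)^{s+1}$ almost everywhere near $D$. Hence $E\hat f=K_h*f+O(h^{s+1})$ on $D$.

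Necessity is proved in three steps.

*Step 1: the images do not enter $D$.* Put $\kappa_j=|\det A_j|^{-1}(c_j1_D)\circ A_j^{-1}$. Since $K_h*g\to g$ almost everywhere, $g=f$ almost everywhere on $D$. That is, $\sum_{j\ge1}\kappa_j\cdot(f\circ A_j^{-1})=0$ almost everywhere on $D$, for every nonnegative $f\in C_c^\infty$.

For $x$ outside finitely many proper affine subspaces, the points $A_j^{-1}x$ are distinct. Take $f=1$ near one of them and $f=0$ near the others. The corresponding $\kappa_j$ then vanishes almost everywhere on $D$ near $x$. Countably many such neighborhoods suffice, so

$$\kappa_j=0\quad\text{almost everywhere on }D,\qquad j\ge1.\tag{9}$$

*Step 2: every boundary point is fixed by some map.* Let $p\in\partial D$ lie on the boundary of an open ball disjoint from $D$. Such points are dense in $\partial D$, as one sees by taking nearest points in $D$ to points outside $D$. Since $K$ is even and nonnegative, $\limsup_{h\to0}(K_h*1_D)(p)\le1/2$.

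Take $f=1$ near $p$ and $f=0$ near every point $A_j^{-1}p\ne p$. For small $h$, only maps that fix $p$ contribute to $(K_h*g)(p)$, and this quantity tends to one. Hence some $A_j$ with $j\ge1$ fixes $p$. By density, $\partial D$ lies in a finite union of hyperplanes. Each open cell of their arrangement is contained in $D$ or disjoint from it. As $D$ is the closure of its interior, it is a union of closed cells. This proves part (1).

If the weights are continuous at $\partial D$, the same computation gives
$$\sum_{j\ge1:\ A_jp=p}\frac{|c_j(p)|}{|\det A_j|}\ge\frac12.\tag{10}$$
The left side is upper semicontinuous on $\partial D$, so (10) holds at every $p\in\partial D$.

*Step 3: convexity.* For $d=1$ this follows from connectedness, so let $d\ge2$. Near $p\in\partial D$, the set $D$ coincides with $p+T$. Here $T$ is a union of closed cells of the arrangement of the hyperplanes through $p$, translated to the origin. By (10), some $A_j$ with $j\geq1$ fixes $p$ and has $c_j\ne0$ near $p$. By (9), $T\cap L_jT$ is a null set. Consequently,

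$$T\text{ cannot contain both a half-space and a nonempty open set outside it.}\tag{11}$$

Otherwise $L_jT$ would do so too, and each of the two cones would fill more than half of the unit ball.

Let $\Omega$ be the interior of $D$, which is connected. Call a triple $(x,y,z)$ generic if $x$ lies on none of the hyperplanes and the three points span a plane $\Pi$ transversal to all intersections of the hyperplanes. Almost all triples are generic. We claim that, for a generic triple, $[x,y]\cup[y,z]\subset\Omega$ implies $[x,z]\subset\Omega$.

Suppose not. Let $y'$ be the first point of $[y,z]$ for which $[x,y']$ meets $\partial D$, say at $p$. Then $y'\neq y$, the point $p$ lies strictly between $x$ and $y'$, and the triangle $xyy'$ lies in $D$. So the cone $T$ at $p$ contains a closed half-plane $\Pi^+\subset\Pi-p$ bounded by the line spanned by $e=y'-x$. By the choice of $x$, the vector $e$ is parallel to none of the hyperplanes through $p$.

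Let $W$ be the intersection of these hyperplanes, translated to the origin. Then $T+W=T$, and $W+(\Pi-p)=\mathbb R^d$ by transversality. If $W$ had codimension one, $T$ would contain $W+\mathbb Re=\mathbb R^d$, and $p$ would be interior. So $W$ has codimension two, and $W+\Pi^+$ is a half-space in $T$ with $e$ on its boundary. The open cell containing $e$ meets $T$ and hence lies in $T$. This contradicts (11) and proves the claim.

Any two points of $\Omega$ are joined by a polygonal path $x_0,\dots,x_r$ in $\Omega$. After an arbitrarily small perturbation, all triples $(x_0,x_k,x_{k+1})$ with $k\geq1$ are generic. By induction, $[x_0,x_r]\subset\Omega$. Taking limits shows that $D$ is convex. A convex finite union of polyhedra is a polyhedron. □

In the remaining proofs put $q=s+2$. For the lower bounds we fix maps and nonzero constant weights with the property that defines $J_s(D)$. Since $g=f$ almost everywhere on $D$, (9) holds.

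**Lemma 1** *Let $p$ be a vertex of $D$, let $p\in F_i$ and let $A_jp=p$. Then at least $q$ of the maps, including $A_j$, agree with $A_j$ on $F_i$.*

*Proof* Let $I$ index the maps that agree with $A_j$ on $F_i$. Choose $y$ in the relative interior of $F_i$, so close to $p$ that $z=A_jy$ is interior to $U$, and such that $A_ky\ne z$ for $k\notin I$. Let $e$ be a vector not parallel to $A_jF_i$. The vectors $e_k=L_k^{-1}e$, $k\in I$, are distinct, and $\langle a_i,e_k\rangle\ne0$. Choose a linear form $\psi$ that takes distinct values on them.

For $0\le r\le s$, let $f$ equal $\psi(\cdot-y)^r$ near $y$ and have sufficiently small support. For small $t\ne0$, the function (2) is continuous near $z+te$ and
$$g(z+te)=t^r\sum_{k\in I:\ t\langle a_i,e_k\rangle>0}\frac{c_k}{|\det A_k|}\,\psi(e_k)^r.$$
The one-sided derivatives of order $r$ at $t=0$ must agree. Therefore
$$\sum_{k\in I}\operatorname{sign}\langle a_i,e_k\rangle\,\frac{c_k}{|\det A_k|}\,\psi(e_k)^r=0,\qquad r=0,\dots,s.$$
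This Vandermonde system has no nonzero solution if $|I|\le s+1$. □

*Proof of Theorem 4* The admissible vectors $\lambda$ are zero, $s+1$ for each edge and $(s+1)^2$ for each vertex. This gives the upper bound.

Let $p$ be the vertex on edges $F_1$ and $F_2$. An affine map fixing $p$ has the unique form $x+\ell_1(x)v_1+\ell_2(x)v_2$. Lemma 1, applied to the identity and $F_1$, gives $s+1$ maps with $v_1\ne0=v_2$. Their fixed set in $D$ is exactly $F_1$. Applied to each of these and $F_2$, it gives $(s+1)^2$ maps with $v_1,v_2\ne0$.

By (9), such a map fixes no interior point of $D$. Its fixed set in $D$ is convex and contains $p$, so it lies in $F_1\cup F_2$. As $v_1,v_2\neq0$, this set is $\{p\}$. Maps assigned to different edges and vertices are therefore distinct. Together with the identity they number $1+N(s+1)+N(s+1)^2$. □

*Proof of Theorem 5* (1) The upper bound follows from Theorem 1. For the lower bound, consider the maps that fix the apex $0$. Choose $\xi$ such that the vectors $L_j^\top\xi$ are distinct, and let $P\subset\mathbb R^d$ be the set of these vectors. Two linear maps that agree on $F_i$ differ by a matrix of the form $wa_i^\top$. By Lemma 1,

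$$\text{every line parallel to some }a_i\text{ that meets }P\text{ contains at least }q\text{ points of }P.\tag{12}$$

By induction on $r$, a translate of the span of $r$ independent normals that meets $P$ contains at least $q^r$ points of $P$. The normals of a pointed cone span $\mathbb R^d$, so $J\ge|P|\ge q^d$.

(2) *Upper bounds.* Take all $u_i$ equal to one interior point of $D$. Then $A_\lambda$ depends only on the vector $\sum_i\lambda_ia_i$.

Let $V_k\subset\mathbb R$ be the additive group generated by the monomials of degree at most $k$ in the coordinates of $a_1,\dots,a_N$. It is free of finite rank $r_k$, and $r_k$ is nondecreasing and grows at most polynomially. Given $\varepsilon>0$, we can thus fix $k$ with $r_{k+1}\le(1+\varepsilon)r_k$. If the coordinates are algebraic, the ranks are bounded and we can arrange $r_{k+1}=r_k$.

Choose a basis of $V_k$ consisting of positive numbers. Let $\Lambda$ consist of $0$ and $s+1$ other elements with coefficients in $\{0,\dots,M\}$, where $M=\lceil q^{1/r_k}\rceil$. Each coordinate of $\sum_i\lambda_ia_i$ lies in $V_{k+1}$ and has coefficients $O(M)$ in a fixed basis. Hence the number of distinct maps is $O(M^{dr_{k+1}})=O(q^{dr_{k+1}/r_k})$. Since $J_s$ is invariant under linear changes of variables, both upper bounds follow.

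*Necessity.* Suppose $D$ is not algebraic. Choose a basis of $\mathbb R^d$ among the normals, and let $(m_{rc})$ be the matrix whose columns are the coordinates of the other normals. Its nonzero entries are the edges of a bipartite graph on the rows and columns. To each cycle assign the number obtained by alternately multiplying and dividing its entries. Rescaling rows and columns does not change this number.

We can rescale so that the entries on a spanning forest equal one. Every other nonzero entry is then the number of a cycle, up to inversion. Hence some cycle has a transcendental number. Choose the basis and such a cycle so that its length $2k$ is minimal. The cycle has no chord, since a chord would express its number as the product of the numbers of two shorter cycles.

Suppose $k\ge3$. Label the entries of the cycle $m_{ii}$ and $m_{i+1,i}$, with indices modulo $k$. Exchange the first basis vector for the normal in the first column. For $r,c\geq2$, the entry $m_{rc}$ becomes $m_{rc}-m_{r1}m_{1c}/m_{11}$. Among rows and columns $2,\dots,k$, only the entry $(2,k)$ changes, from $0$ to $-m_{21}m_{1k}/m_{11}$. This produces a cycle of length $2k-2$ with the same number up to sign, contrary to minimality.

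So $k=2$. In coordinates $y_1,\dots,y_d$ with respect to a basis of normals, there are normals $\mu,\mu'$ for which $\theta=\mu_1\mu_2'/(\mu_2\mu_1')$ is transcendental. The four forms
$$y_1,\qquad y_2,\qquad\mu_2y_1-\mu_1y_2,\qquad\mu_2'y_1-\mu_1'y_2$$
are pairwise nonproportional, and in a suitable order their cross-ratio is $\theta$. In suitable linear coordinates $(b,c)$ on the $(y_1,y_2)$-plane they are proportional to $b+c\eta$, where $\eta$ runs over a four-point set $S\subset\mathbb R$ with the same cross-ratio.

Assume that $J_s(D)\le Cq^d$ for all $s$, and form $P$ from a minimal estimator. The null space of each form is spanned by $d-1$ normals. Each form therefore takes at most $|P|/q^{d-1}\le Cq$ values on $P$. Let $Y$ be the set of all values of $b+c\eta$ on $P$ for $\eta\in S$, so that $|Y|\le4Cq$.

Some translate of the $(y_1,y_2)$-plane contains at least $q^2$ points of $P$, and at most $Cq$ of them have $c=0$. Thus $Y$ or $-Y$ contains at least $(q^2-Cq)/2$ distinct sets $b+cS$ with $c>0$. Taking $q=\lfloor m/(4C)\rfloor$, we find $\gamma>0$ such that, for every large $m$, some $m$-element set of reals contains $\gamma m^2$ homothetic copies of $S$. Laczkovich and Ruzsa (1997) proved that a finite set $S$ has this property if and only if all its quadruples have algebraic cross-ratios. This contradicts the transcendence of $\theta$.

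(3) For integer normals take $t_j=j$ and equal $u_i$. Then $\sum_i\lambda_ia_i$ is an integer vector with coordinates of modulus at most $(s+1)NR$, which gives the upper bound.

Now let the coordinates $a_{ik}$ of the normals be algebraically independent. Assigning to a polynomial in the $a_{ik}$ its lexicographically least exponent defines a valuation on the field that they generate. By Chevalley's theorem, every valuation extends to any larger field (Engler and Prestel 2005, Section 3.1). So there are an ordered abelian group $G$ and a map $v:\mathbb R\to G\cup\{\infty\}$, infinite only at zero, such that
$$v(xy)=v(x)+v(y),\qquad v(x+y)\ge\min\{v(x),v(y)\},$$
and the $v(a_{ik})$ are linearly independent over $\mathbb Z$.

Fix a coordinate $k$ and split $P$ recursively. If $y_k$ is not constant on a current part $B$, let $\gamma$ be the least value of $v(y_k-z_k)$ for $y,z\in B$. Split $B$ into the classes of the equivalence relation $v(y_k-z_k)>\gamma$. Select one largest class, and add $\gamma$ to a list $E_k(y)$ for every $y$ in the other classes.

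We bound the lists by the standard smaller-half argument. For $b\ge b'>0$, concavity of the binary entropy gives
$$(b+b')\log_2(b+b')-b\log_2b-b'\log_2b'\ge2b'.$$
Merge the classes of each split into the selected class one at a time, and sum over all splits. The left sides telescope, so

$$\sum_{y\in P}|E_k(y)|\le\tfrac12|P|\log_2|P|.\tag{13}$$

Let $y,z\in P$ with $z-y=ta_i$, $t\ne0$. In coordinate $k$, these points are separated at the level $\gamma_k=v(t)+v(a_{ik})$. Hence $\gamma_k$ belongs to $E_k(y)$ or $E_k(z)$. Let $m_i(y)$ be the maximum, over such $z$, of the number of $k$ with $\gamma_k\in E_k(y)$. Then $m_i(y)+m_i(z)\ge d$ for any two points on a line parallel to $a_i$. By (12), the average of $m_i$ over $P$ is at least $d/2$.

For fixed $y$ and each $i$, the group generated by $E_1(y)\cup\dots\cup E_d(y)$ contains at least $m_i(y)-1$ independent differences $v(a_{ik})-v(a_{ik'})$. These differences are jointly independent over all $i$. Comparing ranks gives
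$$\sum_{i=1}^N(m_i(y)-1)\le\sum_{k=1}^d|E_k(y)|.$$
Average over $y$ and use (13). The result is $N(d/2-1)\le(d/2)\log_2|P|$, so $J\ge|P|\ge2^{(1-2/d)N}$. □
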